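# One Unit of Progress per Broadcast: A Short Proof of the DSEE-Anypath Regret Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the delivery probabilities of a wireless mesh network are unknown, anypath routes must be computed from estimates. Nourzad and Krishnamachari collect these estimates by Deterministic Sequencing of Exploration and Exploitation (DSEE). They state a regret bound of $O(N2^{N_{max}}f(T)\log(T)\Delta)$, with $N_{max}$ in place of $2^{N_{max}}$ for independent links. We give a short, self-contained proof of both bounds. It rests on one observation: the routing algorithm labels the nodes so that each broadcast is expected to lower the packet's label by about one, and no forwarding rule can lower it faster. This replaces the simultaneous estimation of all anypath costs. The rest of the proof is Markov's inequality and one convergent series.**

***Index Terms*—Wireless networks, Anypath routing, Online learning, Regret, DSEE, Potential functions.**

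## I. Introduction

A wireless transmission may be heard by several nodes or by none. Anypath routing takes advantage of this by giving each node an ordered list of relays, with the first listed receiver carrying the packet onward. The Shortest Anypath First (SAF) algorithm [2] computes the best lists from the delivery probabilities, which in practice have to be learned.

Nourzad and Krishnamachari [1] learn them with the DSEE schedule of [3], which reserves a thin set of time slots for probing. Their main theorem bounds the regret, the extra cost paid relative to a genie that knows the probabilities. Their argument asks for the estimated cost of every anypath to be accurate at once. These estimates are nonlinear in the data, and there can be exponentially many of them.

This paper proves the same theorem, for the same algorithm, without analyzing those estimates. The node labels computed by SAF already certify its output. If each delivery ratio is known within a factor $r$, the labels show that the chosen anypath is within a factor $r^2$ of the best. For $r$ close to one, it is therefore optimal. Each routing mistake can then be blamed on a single inaccurate coin-toss average, and these are easy to count.

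Section II reviews earlier work. Sections III and IV set out the model and the algorithm. Section V contains the proof and compares it with the original one. Section VI gives a small example, and Section VII concludes.

## II. Related Works

The closest work is [1], which contains the only argument for this theorem that we know of. It adapts Theorem 2 of Vakili, Liu and Zhao [3] by treating anypaths as arms. We keep their separation of exploration from exploitation and replace the analysis of exploitation. Logarithmic regret for opportunistic routing has also been obtained, with other algorithms, by Tehrani, Zhao and Javidi [4] and by Huang, Xu and Pan [5].

Laufer, Dubois-Ferrière and Kleinrock [2] prove that SAF is optimal when its input is exact. We use their algorithm but not their theorem, which reappears for our model as the case $r=1$ of the Lemma below.

The effect of estimation errors on optimal opportunistic routing was studied by Javidi and Teneketzis [6]. For general stochastic shortest path problems, Tarbouriech et al. [7] give a simulation lemma that compares a policy's costs under two nearby transition laws. Our Lemma is a relative of these results, and its telescoping step is standard for such problems [8]. The anypath structure lets us work with relative errors and with estimates that need not form a probability law.

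Our probabilistic tools are classical. The exponential moment step is Chernoff's [9]. Summing over the possible sample sizes is familiar from Auer, Cesa-Bianchi and Fischer [10], and is used for forced exploration in [11]. Cowan and Katehakis [12] analyze forced exploration by the strong law of large numbers. That gives almost sure bounds, whereas the theorem considered here concerns expected regret.

## III. Background

### A. Single-rate Anypath Routing

The nodes are $1,\dots,N$, with source $1$ and destination $N$. Each broadcast by node $n$ is heard by a random set of nodes, drawn from a fixed law independently of the past. Receptions of the same broadcast may be dependent. The *neighbors* of $n$ are the other nodes that hear it with positive probability. Every node has at most $N_{max}$ neighbors and has a path to $N$.

A *hyperlink* is a pair $(n,J)$, where $J$ is a nonempty set of neighbors of $n$. Its delivery ratio $p_{nJ}$ is the probability that some node of $J$ hears a broadcast by $n$. A *link* is a hyperlink with $|J|=1$. We write $p_{\min}>0$ for the smallest delivery ratio.

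An *anypath* $\pi$ gives each node $n\ne N$ a nonempty ordered list of neighbors, in such a way that the lists form no directed cycle. The node holding the packet broadcasts until a listed node hears it, and the first listed receiver takes over. The cost $c(\pi)$ is the expected number of broadcasts needed to get from $1$ to $N$. It is at most $N/p_{\min}$, since there are fewer than $N$ hops. There are finitely many anypaths, and $c^*$ denotes their least cost.

Let the list of $n$ be $j_1,\dots,j_k$, and put $J_i=\{j_1,\dots,j_i\}$. Given positive estimates $q_{nJ}$ of the delivery ratios, and $q_{nJ_0}=0$, the anypath distance formula of [1], [2] reads

$$
V_n=\frac{1}{q_{nJ_k}}+\sum_{i=1}^{k}\frac{q_{nJ_i}-q_{nJ_{i-1}}}{q_{nJ_k}}\,V_{j_i}. \tag{1}
$$

We call $V_n$ the *label* of $n$. Set $j_{k+1}=n$. Multiplying by $q_{nJ_k}$ and collecting terms turns (1) into

$$
\sum_{i=1}^{k} q_{nJ_i}\,\bigl(V_{j_{i+1}}-V_{j_i}\bigr)=1. \tag{2}
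$$

SAF starts with empty lists, $V_N=0$, and all other labels infinite. It repeatedly settles an unsettled node $j$ of least label. Every node $n$ that has $j$ as a neighbor and satisfies $V_n>V_j$ then appends $j$ to its list and recomputes $V_n$ from (1).

By (2), the first such update sets $V_n-V_j=1/q_{nJ_1}$, and a later one multiplies $V_n-V_j$ by $q_{nJ_{k-1}}/q_{nJ_k}$. In either case $V_n$ stays above $V_j$. So, as in Dijkstra's algorithm, nodes are settled in nondecreasing order of label, and a label at or below the one being settled never changes again. At termination all labels are finite, (2) holds at every $n\neq N$, and:

> **(S)** The list of each node consists of exactly its neighbors of smaller label, in nondecreasing order of label.

Only the positivity of the estimates was used here.

### B. Deterministic Sequencing of Exploration and Exploitation

DSEE [3] fixes a nonnegative, nondecreasing function $f$ with $f(t)\to\infty$. It explores in slot $t$ if the number of earlier exploration slots is below a budget proportional to $\lceil f(t)\log t\rceil$. Otherwise it acts as though its estimates were exact. Logarithms are natural.

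## IV. DSEE-Anypath Routing

The learner of [1] tracks at most $L$ delivery ratios, in one of two ways.

- **General links.** It tracks every hyperlink, and $L=N2^{N_{max}}$.
- **Independent links.** It tracks only the links and sets $q_{nJ}=1-\prod_{j\in J}(1-q_{nj})$. Here $L=NN_{max}$.

A broadcast by $n$ addressed to a superset of $J$ gives one observation of $(n,J)$. The observation is $1$ if some node of $J$ hears the broadcast, and $0$ otherwise. A tracked ratio is estimated by the average of its observations. The addressees are chosen before each broadcast, so the successive observations of a tracked hyperlink $e$ are independent Bernoulli variables with mean $p_e$.

Let $\mathcal I_t$ be the set of exploration slots before slot $t$. We read the cardinality condition in the theorem of [1] as the test in its Algorithm 1, which we restate.

> **Algorithm 1: DSEE-Anypath Routing [1].** In each slot $t=1,2,\dots$:
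>
> 1. If $|\mathcal I_t|<L\lceil f(t)\log t\rceil$, *explore*: every node broadcasts a dummy packet to all of its neighbors.
> 2. Otherwise, *exploit*: run SAF on the current estimates and route along the resulting anypath $\pi_t$.
> 3. Update the estimates with the new observations.

If some estimate is zero or undefined, $\pi_t$ may be any anypath. The proof also applies unchanged if the observations from exploitation slots are discarded.

## V. Performance Analysis

The loss of an exploitation slot is $c(\pi_t)-c^*$. Following [1], we let $\Delta$ bound the loss of any one slot, including an exploration slot. The regret $\mathcal R_T$ is the expected total loss in slots $1,\dots,T$. The value $\Delta=N/p_{\min}$ is always valid, even if every dummy broadcast is charged. Thus $\Delta=O(N)$ when delivery ratios are bounded below.

We first relate the accuracy of the estimates to the quality of the route.

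***Lemma* (Unit progress).** *Let $r\ge1$, and suppose that $p_e/r\le q_e\le rp_e$ for every tracked hyperlink $e$. Then SAF returns an anypath $\hat\pi$ with $c(\hat\pi)\le r^2c^*$.*

*Proof:* Suppose first that the hypothesis holds for all hyperlinks. Define the *progress* of a broadcast as the decrease in the label of the node holding the packet.

Under $\hat\pi$, a broadcast by $n$ carries the packet across the gap from $V_{j_{i+1}}$ down to $V_{j_i}$ exactly when some node of $J_i$ hears it. Its mean progress is therefore

$$
\sum_{i=1}^{k} p_{nJ_i}\,\bigl(V_{j_{i+1}}-V_{j_i}\bigr).
$$

The gaps are nonnegative, so by (2) this lies between $1/r$ and $r$. No other anypath makes more progress from $n$, because by (S), $\hat\pi$ always picks the least label among $n$ and its receivers.

Every trip from $1$ to $N$ makes total progress $V_1$. Hence, under any anypath,

$$
V_1=\sum_{n\ne N}\mathbb E[\text{number of broadcasts by }n]\cdot(\text{mean progress from }n).
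$$

Applying this to $\hat\pi$ and to an optimal anypath gives

$$
c(\hat\pi)/r\;\le\;V_1\;\le\;r\,c^*.
$$

For independent links, the hypothesis passes from links to hyperlinks. Indeed, $H(x)=1-\prod_{j\in J}(1-x_j)$ is nondecreasing on $[0,1]^J$, and $H(x/r)\ge H(x)/r$. To see the inequality, keep each reception independently with probability $1/r$: if there was any reception, the first one survives with probability $1/r$. So $H(q)\ge H(p/r)\ge H(p)/r$, and the same holds with $p$ and $q$ exchanged. ∎

Since there are finitely many anypaths, we can fix $r>1$ such that none has cost in $(c^*,r^2c^*]$. The function $h(u)=u\log u-u+1$ is positive for $u\neq1$. Put

$$
\kappa=p_{\min}\min\{h(r),h(1/r)\}>0 .
$$

***Theorem* (DSEE-Anypath routing).** *There is a finite constant $C$, depending only on $f$ and $\kappa$, such that for every $T\ge1$,*

$$
\mathcal R_T\le L\Delta\,\bigl(\lceil f(T)\log T\rceil+C\bigr). \tag{3}
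$$

*In particular, $\mathcal R_T=O(N2^{N_{max}}f(T)\log(T)\Delta)$ for general links, and $\mathcal R_T=O(NN_{max}f(T)\log(T)\Delta)$ for independent links.*

For $f(t)=O(\log t)$ and $\Delta=O(N)$, these bounds become $O(N^22^{N_{max}}\log^2T)$ and $O(N^2N_{max}\log^2T)$, the remaining claims of the theorem in [1].

*Proof:* The test in Algorithm 1 allows at most $L\lceil f(T)\log T\rceil$ exploration slots up to time $T$. It remains to count the exploitation slots with positive loss, which we call *mistakes*.

For a tracked hyperlink $e$ and an integer $s\ge0$, let $S$ be the sum of the first $s$ observations of $e$. Call the pair $(e,s)$ *bad* if $S\ge rp_es$ or $S\le p_es/r$. In particular, $(e,0)$ is bad. These two events are $u^S\ge u^{up_es}$ for $u=r$ and $u=1/r$. By Markov's inequality, each has probability at most

$$
\bigl(1+(u-1)p_e\bigr)^s\,u^{-up_es}\le \exp\bigl(-p_eh(u)s\bigr)\le \exp(-\kappa s).
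$$

At the start of an exploitation slot $t$, each tracked $e$ has some number $s_e\ge|\mathcal I_t|\ge f(t)\log t$ of observations. If no pair $(e,s_e)$ is bad, then the Lemma and the choice of $r$ give $c(\pi_t)=c^*$. So a mistake in slot $t$ requires a bad pair $(e,s)$ with $t\le G(s)$, where

$$
G(s)=\max\{t\in\{1,2,\dots\}: f(t)\log t\le s\}.
$$

Each bad pair thus accounts for at most $G(s)$ mistakes. The expected number of mistakes over all time is at most $LC$, where

$$
C=2\sum_{s\ge0}G(s)\exp(-\kappa s). \tag{4}
$$

This series converges, because $G(s)\to\infty$ and hence $\log G(s)\le s/f(G(s))=o(s)$. Charging $\Delta$ to each exploration slot and each mistake gives (3). ∎

We now compare this with the argument in [1]. That argument applies a Chernoff–Hoeffding lemma to the estimated cost of each anypath, sums over all anypaths, and splits the resulting series at a threshold time $t_0$. It is brief as printed, but it leaves three steps open.

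1. *An estimated cost is not a sample mean.* For a single lossy link it is $1/q_e$, which is infinite with positive probability. In our proof, the only averages are of coin tosses.
2. *The number of anypaths is replaced by $N2^{N_{max}}$.* A chain of $k$ two-node layers, each fully connected to the next, has bounded degree and at least $2^k$ anypaths. Our sum runs over the tracked hyperlinks, so the factor $L$ appears directly.
3. *The sample sizes are random*, because exploitation also updates the estimates. The series (4) covers all sample sizes at once, and needs no threshold time.

Completing the argument along its original lines would take a perturbation analysis of every anypath cost, together with the optimality theorem for SAF. That theorem assumes that the input comes from a probability law, which can fail when hyperlinks have different numbers of observations. The Lemma does both jobs with the single identity (2).

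Two further facts follow from the same proof. First, the number of mistakes has finite mean, so almost surely every exploitation slot from some time on uses an optimal anypath. Second, we used only $|\mathcal I_t|\ge f(t)\log t$ in exploitation slots. Removing the factor $L$ from the exploration test therefore gives $\mathcal R_T\le\Delta(\lceil f(T)\log T\rceil+LC)$, in which $2^{N_{max}}$ no longer multiplies the growing term.

## VI. Illustrative Example

Take three nodes with independent links $p_{12}=p_{23}=1/2$ and $p_{13}=1/3$, and no other links. The possible source lists $(3,2)$, $(3)$, $(2,3)$ and $(2)$ cost $5/2$, $3$, $3$ and $4$. With exact input, SAF returns $V_3=0$, $V_2=2$ and $V_1=5/2$. At the source, (2) reads $\tfrac13\cdot2+\tfrac23\cdot\tfrac12=1$.

Since $1.09^2\cdot\tfrac52<3$, the Lemma shows that SAF is exactly optimal whenever the three link estimates are within a factor $1.09$ of the truth. This gives $\kappa\approx10^{-3}$. For $f(t)=\log t$ we have $G(s)\le \exp(\sqrt s)$, and the constant $C$ is very large. Like the threshold $t_0$ of [1], it depends on how well the best anypath is separated from the others, and it should not be read as a prediction for short horizons.

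## VII. Conclusion and Future Work

We proved the DSEE-Anypath regret bounds of [1], for both dependent and independent links, by using the labels of SAF as a potential. Accurate estimates make every broadcast worth about one unit of progress, which forces the chosen anypath to be optimal. An inaccurate average of $s$ observations is exponentially unlikely in $s$, and it can affect only subexponentially many slots.

The Lemma is deterministic and does not depend on how the estimates were obtained. It may therefore be useful for the decentralized and non-stationary settings that [1] leaves open.
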